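# Limits of Instance-Dependent Semidefinite Relaxation for Gaussian (−1,1)-Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poljak, Rendl and Wolkowicz showed that many bounds for binary quadratic programming equal one semidefinite bound, and that quadratic majorants of zero trace cannot improve it. Solvers go further by branching and by adding majorants of nonzero trace, chosen after seeing the data. We prove an exponential lower bound for such methods when the objective matrix is Gaussian. Three resources are allowed at once: an arbitrary division of the sign vectors into $e^{cn}$ nodes; at each node, a semidefinite relaxation of order $e^{cn}$, selected using $cn^2$ bits of arbitrary information about the instance; and all quadratic inequalities of bounded rank valid at the node, imposed up to a fixed relative tolerance. For small $c$, with high probability, the resulting bound is still within a factor $1-\varepsilon$ of the plain eigenvalue bound. The orders of growth $e^{cn}$ and $cn^2$ are optimal, and the bound on the rank is necessary.

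**Key words:** Quadratic boolean programming, semidefinite programming, branch and cut, quadratic majorants, extended formulations, random instances.

## 1. Introduction

### 1.1. The Problem and the Results

Let $F=\{-1,1\}^n$ and consider

$$(P)\qquad \mu^*(Q):=\max\ x^tQx,\quad x\in F .$$

The recipe of Poljak, Rendl and Wolkowicz [20] bounds $\mu^*$ by maximizing $\langle Q,Y\rangle$ over the elliptope $\{Y\succeq0:\operatorname{diag}Y=e\}$. They prove that majorants $x^t(Q+U)x$ with $\operatorname{trace}U=0$ give nothing better, and they leave nonzero trace open. Some restriction is needed there, since a suitable majorant gives $\mu^*$ itself. We ask how much a majorant, a relaxation or a branching scheme must know about $Q$ before it helps.

Throughout, $Q=(G+G^t)/\sqrt{2n}$, where $G$ has independent standard normal entries. "With high probability" means with probability tending to 1. With high probability the eigenvalue bound $n\lambda_{\max}(Q)$ is $(2+o(1))n$, while $\mu^*\approx1.526\,n$ by the Parisi formula [24].

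A *semidefinite set of order $m$* is a linear image, in the space of symmetric $n\times n$ matrices, of an affine section of the cone of $m\times m$ positive semidefinite matrices. Its data are arbitrary real numbers. A *node* is any nonempty set $A\subset F$, and its *density* is $|A|/2^n$. A set $K$ is *valid* for $A$ if $xx^t\in K$ for all $x\in A$.

**THEOREM 1.** *For every $\varepsilon>0$ there is $c>0$ with the following property. Let $\mathcal K$ be a nonrandom list of at most $e^{cn^2}$ semidefinite sets of order at most $e^{cn}$. With high probability, every $K\in\mathcal K$ that is valid for some node of density at least $e^{-cn}$ contains a matrix $Y$ with $\langle Q,Y\rangle\ge(2-\varepsilon)n$.*

Thus the relaxation may be chosen after seeing $Q$, by any computation, if the choice takes at most $cn^2$ bits.

Cutting planes can carry many more bits than this, so we treat them separately. A *cut* for $A$ is a symmetric matrix $U$ with $x^tUx\ge0$ for all $x\in A$. With $\mathbb E_A$ denoting the average over $A$, put

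$$\Sigma_A:=\mathbb E_A\,xx^t,\qquad \|U\|_A:=\|\Sigma_A^{1/2}U\Sigma_A^{1/2}\| .$$

**THEOREM 2.** *For all $\varepsilon,\eta>0$ and $k\ge1$ there is $c>0$ with the following property. Let $\mathcal K$ be a nonrandom list of at most $e^{cn^2}$ semidefinite sets of order at most $e^{cn}$. With high probability, simultaneously for all nodes $A$ of density at least $e^{-cn}$ and all $K\in\mathcal K$ valid for $A$, there is $Y\in K$ with $\langle Q,Y\rangle\ge(2-\varepsilon)n$ and*

$$\langle U,Y\rangle\ge-\eta\|U\|_A\quad\text{for every cut $U$ for $A$ of rank at most $k$.}\tag{1.1}$$

The node may depend on $Q$ in any way, and the number of cuts is unlimited.

### 1.2. Historical Background

Branch and cut methods built on the semidefinite bound were developed in [11, 21]. Disjunctions along data-dependent directions appear in [23].

For Gaussian $Q$, Montanari and Sen [18] showed that the elliptope gives $(2+o(1))n$. This was extended to degree four of the sum-of-squares hierarchy, see [17], and to degree $n^\delta$ by Ghosh et al. [8]. Bandeira, Kunisky and Wein [1] obtained the same conclusion for all efficient certificates, conditionally on the low-degree conjecture.

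Lower bounds for arbitrary semidefinite relaxations began with Lee, Raghavendra and Steurer [15]. Exponential worst-case bounds have recently been proved in [13, 19, 26]. In that theory the relaxation is fixed before the objective is known. Our statements about one fixed relaxation (Sections 2.1 and 2.2) are in the same spirit, and we claim no priority for them. The contribution here is to let relaxations, nodes and cuts depend on the instance. Lower bounds for branching on general disjunctions [5, 6, 9] use linear programming bounds at the nodes. For Lovász–Schrijver proofs with squares, a different adaptive model, see [25].

Several ideas are borrowed. Factoring a slack function is from [10], and approximating one factor by a low-degree square is from [15]. Hiding a symbol among decoys is a standard device in lifting theorems, cf. [14]. Testing against a truncated planted density is pseudo-calibration [2, 12]. Planting a sign vector in the top eigenspace follows [1, 17].

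### 1.3. Outline

Section 2 proves Theorem 1 by showing that one relaxation succeeds with probability $e^{-\Omega(n^2)}$. Section 3 proves Theorem 2. There we replace the cuts by three norm conditions, and show that the Lagrange multipliers of these conditions have short descriptions. Section 4 gives applications and shows that the results are sharp.

### 1.4. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The orthogonal projector onto $\mathcal V$ is $\Pi_{\mathcal V}$. For a matrix-valued function, $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. Finite sets carry the uniform measure. The letter $C$ denotes absolute constants, and $n$ is large.

On a discrete cube we write $V=\sum_\alpha\hat V_\alpha\chi_\alpha$ for the Fourier expansion, and $V^i$ for $V$ with its $i$-th argument negated. Put $\mathcal N\chi_\alpha=|\alpha|\chi_\alpha$ and $T_\rho\chi_\alpha=\rho^{|\alpha|}\chi_\alpha$. For $\rho\in[-1,1]$, $T_\rho$ is an averaging operator. We use the following known facts.

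**(F1)** Let $1<p\le2$ and $H(\Phi)=\mathbb E\operatorname{trace}\Phi^p-\operatorname{trace}(\mathbb E\Phi)^p$. Chen and Tropp [4] prove that $H(\Phi)\le\mathbb EH(\Phi\mid\zeta_1)+\mathbb EH(\Phi\mid\zeta_2)$ for a positive semidefinite function of two independent variables. Since $\mathbb EH(\Phi\mid\zeta_i)=H(\Phi)-H(\mathbb E[\Phi\mid\zeta_i])$, induction gives, for any number of independent variables,
$$\sum_iH(\mathbb E[\Phi\mid\zeta_i])\le H(\Phi).$$

**(F2)** Let $0<t\le1$. On Hilbert-valued functions on a cube with no Fourier coefficients of degree at most $D$, the operator $T_{e^{-t}}$ has $L_{4/3}$ norm at most $Ce^{-t^CD/C}$ [16, Theorem 5.1]. By duality, every $T_{e^{-t}}V$ is within $L_4$ distance $Ce^{-t^CD/C}\|V\|_4$ of a polynomial of degree at most $D$.

**(F3)** If $\sum_i(f-f^i)^2\le v$ on $F$, then $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\lambda^2v$ [3, Chapter 5]. If $\Pi$ is a projector of rank $j$ and $|\lambda|\le1/C$, then $\log\mathbb Ee^{\lambda(x^t\Pi x-j)}\le C\lambda^2j$ [22].

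**(F4)** A probability measure $\mu$ on $F$ with relative entropy $d$ satisfies $\mathbb E_\mu f\le d+\log\mathbb Ee^f$ [3, Chapter 4].

**(F5)** For $2\le d\le n-2$, the upper left $d\times2$ block $X$ of a Haar orthogonal matrix has density [7, Chapter 7]
$$\pi^{-d}\,\frac{\Gamma(\frac n2)\Gamma(\frac{n-1}2)}{\Gamma(\frac{n-d}2)\Gamma(\frac{n-d-1}2)}\,\det(I-X^tX)^{(n-d-3)/2},\qquad X^tX\prec I .$$

## 2. Special Case of Relaxations from a List

### 2.1. Smoothing

Fix $0<\omega\le1$ and integers $h\ge1/\omega$ and $R$ with $\kappa:=R\omega/2\ge6$. Let $\Omega=\{-1,1\}^h$. For a function $\Phi$ of $\zeta\in\Omega^R$, define a function on $\Omega$ by

$$\mathcal T\Phi:=(1+\omega\mathcal N)^{-1}f,\qquad f(z):=\frac1R\sum_{i=1}^R\mathbb E[\Phi\mid\zeta_i=z].$$

We have

$$(1+\omega\mathcal N)^{-1}=\int_0^\infty e^{-u}\,T_{e^{-\omega u}}\,du .\tag{2.1}$$

So $\mathcal T\Phi(z)$ is the mean of $\Phi$ when a noisy copy of $z$ is hidden among $R-1$ uniform decoys. The noise changes each bit with probability at most $\omega/2$. Put $\theta=1/(\kappa h)$ and $p=1+\theta$.

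**LEMMA 3.** *If $\Phi$ is positive semidefinite and $V=(\mathcal T\Phi)^{1/2}$, then*
$$\operatorname{trace}\Big(\sum_\alpha(1+|\alpha|/h)\hat V_\alpha^2\Big)^p\le\mathbb E\operatorname{trace}\Phi^p .$$

*Proof.* Put $g=\mathcal T\Phi$ and
$$M=\mathbb E\Phi=\sum_\alpha\hat V_\alpha^2,\qquad J=\sum_\alpha|\alpha|\hat V_\alpha^2=\frac14\sum_i\mathbb E(V-V^i)^2 .$$
By (F1), convexity of $\operatorname{trace}(\cdot)^p$, and the identity $f-g=\omega\mathcal Ng$,

$$H(\Phi)\ge R\,H(f)\ge R\,\mathbb E(\operatorname{trace}f^p-\operatorname{trace}g^p)\ge2\kappa p\,\mathbb E\langle g^\theta,\mathcal Ng\rangle .\tag{2.2}$$

For $a,b\ge0$ we have $(a^\theta-b^\theta)(a-b)\ge\theta a^\theta(\sqrt a-\sqrt b)^2$. Expanding in the eigenbases of $g$ and $g^i$ turns this into
$$\langle g^\theta-(g^i)^\theta,\,g-g^i\rangle\ge\theta\langle g^\theta,(V-V^i)^2\rangle .$$
The part $u\ge1/\omega$ of (2.1) shows that $g\succeq e^{-2h}M$. By operator monotonicity, $g^\theta\succeq e^{-1/3}M^\theta$. Summing over $i$ and using (2.2),
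$$H(\Phi)\ge2e^{-1/3}(p/h)\langle M^\theta,J\rangle .$$
On the other hand $J\preceq hM$, so convexity gives
$$\operatorname{trace}(M+J/h)^p-\operatorname{trace}M^p\le(p/h)\langle(M+J/h)^\theta,J\rangle\le2^\theta(p/h)\langle M^\theta,J\rangle .$$
Finally $2^\theta\le2e^{-1/3}$. □

**PROPOSITION 4.** *Let $\Phi$ map $(\Omega^R)^r$ to positive semidefinite matrices of order $m$ and trace at most 1. For every $D$ there is a rectangular matrix polynomial $W$ of degree at most $D$ on $\Omega^r$ such that*
$$\|\mathcal T^{\otimes r}\Phi-WW^t\|_2\le e_0(2+e_0),\qquad e_0=C\sqrt h\,m\exp\big(rhe^{-\kappa/4}-D(Ch)^{-C}\big).$$

*Proof.* For $\alpha=(\alpha_1,\dots,\alpha_r)$ put $w_\alpha=\prod_j(1+|\alpha_j|/h)\ge e^{|\alpha|/2h}$.

Apply Lemma 3 in the first variable, for each fixed value of the others, and form the block matrix $[\sqrt{w_\alpha w_\beta}\,\hat V_\alpha\hat V_\beta]_{\alpha,\beta}$. It is positive semidefinite and has the same nonzero eigenvalues as $\sum w_\alpha\hat V_\alpha^2$. Regard it as a function of the remaining variables, and apply the lemma to it in the second variable. After $r$ steps we have a constant block matrix $Z\succeq0$ with
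$$\operatorname{trace}Z^p\le1,\qquad \mathcal T^{\otimes r}\Phi=\sum_{\alpha,\beta}(w_\alpha w_\beta)^{-1/2}Z_{\alpha\beta}\,\chi_\alpha\chi_\beta .$$

Now let $\hat V_\alpha$ be $w_\alpha^{-1/2}$ times block row $\alpha$ of $Z^{1/2}$. Then $\mathcal T^{\otimes r}\Phi=VV^t$, so $|V|\le1$ pointwise. Hölder's inequality with the conjugate exponent $q\ge\kappa h$ gives
$$\sum_\alpha e^{|\alpha|/4h}|\hat V_\alpha|^2\le\sum_\alpha e^{-|\alpha|/4h}\operatorname{trace}Z_{\alpha\alpha}\le\Big(m\sum_\alpha e^{-\kappa|\alpha|/4}\Big)^{1/q}\le E^2,$$
where $E^2:=m\exp(rhe^{-\kappa/4})$. Thus $\|T_\rho V\|_2\le E$ for complex $|\rho|\le e^{1/8h}$.

Define $a>0$ by $\cosh a=e^{1/8h}$, and expand $\rho\mapsto T_\rho V$ in Chebyshev polynomials, with coefficients $G_j$. The bound on $[-1,1]$ gives $|G_j|\le2$ pointwise. The bound on the Bernstein ellipse of parameter $e^a$ gives $\|G_j\|_2\le2Ee^{-aj}$. Hence $\|G_j\|_4\le2\sqrt E\,e^{-aj/2}$.

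At $\rho_0=\cosh(a/4)$ the $j$-th Chebyshev polynomial is at most $e^{aj/4}$. Therefore $\|T_{\rho_0}V\|_4\le C\sqrt{hE}$. Since $\log\rho_0\ge1/(Ch)$, (F2) applied to $V=T_{1/\rho_0}T_{\rho_0}V$ yields $W$ with $\|V-W\|_4\le e_0$. Hölder's inequality finishes the proof. □

### 2.2. Hiding a Sign Vector in a Random Subspace

Fix $\delta,\xi\in(0,1)$. Divide the real line into $2^\ell$ intervals of equal Gaussian measure. Let $\pi(u)\in\{-1,1\}^\ell$ label the interval containing $u$, and let $\iota$ send a label to the Gaussian mean of its interval. Both maps act coordinatewise on vectors. Choose $\ell$ and then $\omega$ so that, for a standard normal $u$,

$$\mathbb E(u-\iota\pi(u))^2\le\xi/40,\qquad4\ell\omega\max\iota^2\le\xi/20 .\tag{2.3}$$

Let $R$ be a large constant, depending on all these choices. Put
$$s=\lceil2R^2/\delta\rceil,\qquad r=\lfloor n/s\rfloor,\qquad h=Rs\ell .$$
A *word* is an element of $\{-1,1\}^{s\ell}$, so a point of $\Omega$ consists of $R$ words.

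Let $O$ be a Haar orthogonal matrix. For $x\in F$, let $u_1,\dots,u_r\in\Re^s$ be the first $r$ blocks of $Ox$. Let $\lambda_{x,j}$ be the density of the word $\pi(\pm u_j)$, where the sign is random. On $\Omega^r$ define the probability density
$$L_x(z)=\prod_{j=1}^r\frac1R\sum_{i=1}^R\lambda_{x,j}(z_{j,i}).$$
Let $\tilde L_x$ be its orthogonal projection onto the span of the functions that depend on at most $r/R$ of the components $z_j$.

**LEMMA 5.** *There is a function $B(O)$, with $\mathbb EB^2$ polynomially bounded in $n$, such that $\|\mathbb E_{x\in F}\Psi(x)\tilde L_x\|_2\le B(O)$ for every matrix function $\Psi$ with $|\Psi|\le1$.*

*Proof.* For $I\subset\{1,\dots,r\}$ put $\nu_I=\mathbb E_x\prod_{j\in I}\lambda_{x,j}$, a function of one word for each $j\in I$. Put $\Lambda_S=\mathbb E_x\Psi(x)\prod_{j\in S}(\lambda_{x,j}-1)$. Orthogonality gives
$$\|\mathbb E_x\Psi(x)\tilde L_x\|_2^2=\sum_{|S|\le r/R}R^{-|S|}\|\Lambda_S\|_2^2,\qquad\sum_{S\subset I}\|\Lambda_S\|_2^2\le\|\nu_I\|_2^2 .$$
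A random $I$ of size $\lceil2r/R\rceil$ contains each $S$ in the first sum with probability at least $R^{-|S|}$. So we take $B^2=\mathbb E_I\|\nu_I\|_2^2$, and must bound $\mathbb E_O\|\nu_I\|_2^2$.

Put $d=s|I|$ and $\gamma=d/n\to2/R$. For large $R$,
$$\gamma\le\tfrac14,\qquad\ell\gamma\le\tfrac1{32},\qquad\gamma^3s\le2^{-16}.$$
Let $x,x'$ be independent, and let $u,u'\in\Re^d$ collect the blocks of $Ox,Ox'$ indexed by $I$. Then $\|\nu_I\|_2^2=\mathbb E_{x,x'}\,\chi(u,u')$, where
$$\chi(u,u')=\prod_{j\in I}2^{s\ell}\Pr[\pi(\pm u_j)=\pi(\pm u'_j)]\le2^{\ell d}$$
and the signs are independent. Each value $t$ of $x^tx'/n$ has probability at most $e^{-nt^2/2}$. The values $|t|>1/4$ contribute at most $2^{\ell d+1}e^{-n/32}\le2$.

Fix $|t|\le1/4$ and put $v=u^tu'/n$, $a=1-|u|^2/n$, $a'=1-|u'|^2/n$. By (F5) and Stirling's formula, the density of $(u,u')$ on its support is, up to a polynomial factor,
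$$(2\pi e)^{-d}(1-\gamma)^{-(n-d)}(1-t^2)^{-(n-3)/2}\big(aa'-(t-v)^2\big)^{(n-d-3)/2}.$$
Use $aa'-(t-v)^2\le aa'e^{-(t-v)^2}$, and maximize $a^{(n-d-3)/2}e^{-na/2}$ over $a$, and likewise for $a'$. This bounds the density by a polynomial times
$$\varphi(u)\varphi(u')\,(1-t^2)^{-n/2}e^{-n(t-v)^2/4},$$
where $\varphi$ is the standard Gaussian density.

We have $e^{-t^2/2}(1-t^2)^{-1/2}\le e^{t^4/2}$. Also $t^4/2\le(t-v)^2/4$ when $|t|\ge2|v|$. It therefore remains to bound

$$\mathbb E_\mu\exp\Big(\frac n2\min\{2|v|,\tfrac14\}^4\Big),\qquad d\mu=\chi(u,u')\varphi(u)\varphi(u')\,du\,du' .\tag{2.4}$$

Under $\mu$, each of $u,u'$ is standard Gaussian. The variables $b_j=u_j^tu'_j$ are independent and symmetric, with sum $nv$. By Cauchy–Schwarz, $\mathbb Ee^{|b_j|/4}\le2^{s/2}$, so $\mathbb Ee^{n|v|/4}\le2^{d/2}$. The exponent in (2.4) is at most $n|v|/64$. Hence the region $|v|>8\gamma$ contributes at most 1.

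For $|v|\le8\gamma$ the exponent is at most $512\gamma^2nv^2$. From $\mathbb Ee^{|b_j|/4s}\le\sqrt2$ and symmetry, we get $\mathbb Ee^{\lambda b_j}\le e^{8s^2\lambda^2}$ for $|\lambda|\le1/(4s)$. Taking $\lambda=y/(32\gamma s)$ gives
$$\mu(|v|\ge y)\le2e^{-ny^2/(64\gamma s)}\qquad(0\le y\le8\gamma).$$
Since $512\gamma^2\le1/(128\gamma s)$, this region contributes at most 3. □

Call a sequence of semidefinite sets $K=K_n$ *small* if they lie in the elliptope, have order $e^{o(n)}$, and are valid for nodes of density $e^{-o(n)}$. Here $n$ may run through any infinite set. Call a subspace $\mathcal V$ *good* if $\langle I-\Pi_{\mathcal V},Y\rangle<\xi n$ for some $Y\in K$.

**PROPOSITION 6.** *For a small sequence, a uniformly random subspace of dimension $\lfloor\delta n\rfloor$ is good with probability $p_n\ge e^{-o(n)}$.*

*Proof.* Let $K$ have order $m$ and be valid for $A$. For $\zeta\in(\Omega^R)^r$, let $\mathcal V(\zeta)$ consist of the $y\in\Re^n$ such that, for each $j$, block $j$ of $Oy$ lies in the span of the $\iota$-images of the $R^2$ words of $\zeta_j$. This subspace has dimension at most $rR^2+s\le\delta n$. For fixed $\zeta$ it is uniformly distributed, so it is good with probability at most $p_n$.

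Put $d_x(\zeta)=|x-\Pi_{\mathcal V(\zeta)}x|^2$, a sum of functions of single components $\zeta_j$. Write $\mathcal T$ for $\mathcal T^{\otimes r}$. In the mean $\mathbb E[L_x\mathcal Td_x]$, one word of each $\zeta_j$ is a noisy copy of $\pi(\pm u_j)$. The coordinates of $Ox$ tend to a standard normal variable, in law and in second moment. So by (2.3), this mean is at most $\xi n/8$ on average over $O$. By Markov's inequality we can fix $O$ with

$$\mathbb E_A\mathbb E[L_x\mathcal Td_x]\le\xi n/2,\qquad\Pr_\zeta[\mathcal V(\zeta)\text{ good}]\le4p_n,\qquad B(O)\le e^{o(n)} .\tag{2.5}$$

For $x\in A$, choose a feasible matrix $P_x\succeq0$ that maps to $xx^t$. Restrict the semidefinite program to the range of $\mathbb E_AP_x$, and change basis so that $\mathbb E_AP_x=I$. Then Slater's condition holds. Append a diagonal entry 1 to each $P_x$.

If $\mathcal V(\zeta)$ is not good, semidefinite duality gives $\Phi(\zeta)\succeq0$ with
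$$d_x(\zeta)-\xi n=\langle\Phi(\zeta),P_x\rangle\qquad(x\in A).$$
Averaging over $x$ shows that $\operatorname{trace}\Phi\le n$. For the other $\zeta$ put $\Phi=0$.

Let $A'\subset A$ consist of the $x$ with $\operatorname{trace}P_x\le4(m+1)$. It contains at least three quarters of $A$. Put $\Lambda=\mathbb E_{A'}P_x\tilde L_x$. Lemma 5 gives
$$\|\Lambda\|_2\le e^{o(n)},\qquad\|\mathbb E_{A'}xx^t\tilde L_x\|_2\le e^{o(n)}.$$

Apply Proposition 4 to $\Phi/n$ with $D=\lfloor r/2R\rfloor$. As $h$ is polynomial in $R$ and $\kappa$ is linear in $R$, we have $e_0\le e^{-\Omega(n)}$ for large $R$. Each monomial of $WW^t$ involves at most $r/R$ components, so
$$\mathbb E\langle WW^t,\Lambda\rangle=\mathbb E_{A'}\mathbb E\big[L_x\langle WW^t,P_x\rangle\big]\ge0 .$$
Hence $\mathbb E\langle\mathcal T\Phi,\Lambda\rangle\ge-o(1)$.

On the other hand,
$$\langle\Phi,P_x\rangle=d_x-\xi n-\big\langle1_{\rm good}\big((1-\xi)I-\Pi_{\mathcal V}\big),xx^t\big\rangle .$$
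Truncating $L_x$ does not change its pairing with $\mathcal Td_x$. So (2.5) and Cauchy–Schwarz give
$$\mathbb E\langle\mathcal T\Phi,\Lambda\rangle\le\tfrac23\xi n-\xi n+\sqrt{p_n}\,e^{o(n)} .$$
The two estimates together give $p_n\ge e^{-o(n)}$. □

### 2.3. Proof of Theorem 1

Assume $\varepsilon<1$ and put $\xi=\varepsilon/40$. Choose $\delta$ so that, with high probability, $\|Q\|\le3$ and the largest $\lfloor\delta n\rfloor$ eigenvalues of $Q$ exceed $2-\xi$. The span $\mathcal V$ of their eigenvectors is uniformly distributed and independent of the eigenvalues. Put $\delta'=\xi\delta/100$, and let $\mathcal V'$ be a random subspace of $\mathcal V$ of dimension $\lfloor\delta'n\rfloor$.

Consider a small sequence $K$, and apply Proposition 6 with $\delta'$. With probability $e^{-o(n)}$ over $\mathcal V$, the conditional probability that $\mathcal V'$ is good is $e^{-o(n)}$. Fix such a $\mathcal V$. For each good $\mathcal V'$ choose a witness $Y_{\mathcal V'}$ from a countable dense subset of $K$, and let $Y\in K$ be their conditional mean. Then $\langle I-\Pi_{\mathcal V},Y\rangle\le\xi n$, so $\langle Q,Y\rangle\ge(2-6\xi)n$ on the eigenvalue event.

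This averaging spreads out the spectrum of $Y$. Fix a subspace $\mathcal E$ of dimension $\lfloor\delta'n\rfloor$. Using $1/4$-nets in both unit spheres,
$$\Pr\big[\|\Pi_{\mathcal E}\Pi_{\mathcal V'}\|^2>\xi\big]\le2\cdot9^{2\delta'n}e^{-\xi\lfloor\delta n\rfloor/8}=e^{-\Omega(n)} .$$
This is still $o(1)$ after conditioning on $\mathcal V'$ being good. Outside this event $\langle\Pi_{\mathcal E},Y_{\mathcal V'}\rangle\le4\xi n$. Thus $\langle\Pi_{\mathcal E},Y\rangle\le5\xi n$ for every such $\mathcal E$.

Delete the largest $\lfloor\delta'n\rfloor$ eigenvalues of $Y$. The remaining ones are at most $1/\delta'$, so the result lies in the nonrandom set
$$K^\circ=\{Y':\ |Y'|^2\le n/\delta',\ \ \|Y'-Y''\|_*\le5\xi n\text{ for some }Y''\in K\}.$$
Hence $v(Q)=\sup_{K^\circ}\langle Q,Y'\rangle$ is at least $(2-21\xi)n$ with probability $e^{-o(n)}$.

As a function of $G$, $v$ is Lipschitz with constant $\sqrt{2/\delta'}$. By Gaussian concentration, each of the two deviations of size $\xi n$ from its mean has probability at most $e^{-c_0n^2}$, where $c_0=\xi^2\delta'/4$. So $\mathbb Ev\ge(2-22\xi)n$, and $v\ge(2-23\xi)n$ except with probability $e^{-c_0n^2}$. Returning from $K^\circ$ to $K$ costs at most $15\xi n$ when $\|Q\|\le3$. Therefore

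$$\Pr\Big[\|Q\|\le3,\ \sup_K\langle Q,Y\rangle\le(2-\varepsilon)n\Big]\le e^{-c_0n^2}.\tag{2.6}$$

The constant $c_0$ depends only on $\varepsilon$. It follows that for some $c<c_0/2$, and all large $n$, (2.6) holds for every $K$ of order at most $e^{cn}$ valid for a node of density at least $e^{-cn}$. Otherwise, counterexamples with $c\to0$, intersected with the elliptope, would form a small sequence violating (2.6). A union bound over $\mathcal K$ proves the theorem. □

## 3. General Case

There are doubly exponentially many nodes, so a union bound over nodes is not available. Fix a node $A$, write $\Sigma=\Sigma_A$, and put $|a|_\Sigma^2=a^t\Sigma a$.

### 3.1. The Structure of a Large Node

**LEMMA 7.** *Let $0<\tau<1/2$ and $L=\lceil1/\tau\rceil$. There is $C_\tau$ such that every node of density at least $e^{-d}$, $d\ge1$, has subspaces $\mathcal W_0\subset\dots\subset\mathcal W_L$ of dimension at most $C_\tau d$ with the following properties.*

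*(a) $\mathcal W_0$ is spanned by the eigenvectors of $\Sigma$ with eigenvalues outside $[1-\tau,1+\tau]$.*

*(b) If $l<L$, $a\in\mathcal W_l$, $b\perp\mathcal W_{l+1}$ and $|a|_\Sigma,|b|\le1/\tau$, then*
$$\big|\mathbb E_Ae^{i(a+b)^tx}-\mathbb E_Ae^{ia^tx}\ \mathbb E_Fe^{ib^tx}\big|\le\tau .\tag{3.1}$$

*Proof.* Let $\Pi$ project onto the $j$ eigenvectors with eigenvalues above $1+\tau$. By (F3) and (F4) applied to $x^t\Pi x$, we have $\lambda\tau j\le d+C\lambda^2j$ for $0<\lambda\le1/C$. So $j\le Cd/\tau^2$. The small eigenvalues are treated in the same way.

Given $\mathcal W_l$, take a maximal family of pairs $(a_j,b_j)$, $j=1,\dots,J$, that obey the norm bounds and violate (3.1), with $a_j\in\mathcal W_l$ and with the $b_j$ orthogonal to each other and to $\mathcal W_l$. Let $\mathcal W_{l+1}$ be spanned by $\mathcal W_l$ and the $b_j$. Then (b) holds. It suffices to show that $J\le C_\tau(d+\dim\mathcal W_l)$.

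For suitable complex numbers $c_j$ of modulus 1,

$$\mathbb E_A\sum_j\operatorname{Re}\Big[c_je^{ia_j^tx}\big(e^{ib_j^tx}-\mathbb E_Fe^{ib_j^tx}\big)\Big]\ge\tau J .\tag{3.2}$$

Let $y(x)$ list the inner products of $x$ with a $\Sigma$-orthonormal basis of $\mathcal W_l$ modulo $\ker\Sigma$. On $A$ we have $a_j^tx=\alpha_j^ty(x)$ with $|\alpha_j|\le1/\tau$. Round the coordinates of $y$ to multiples of $\tau^2/4$, independently and without bias, to obtain $y'$. Then $\mathbb E|\alpha_j^t(y-y')|\le\tau/4$. Each coordinate of $y$ has second moment 1, so $y'$ has entropy at most $C_\tau\dim\mathcal W_l$.

Replace $a_j^tx$ by $\alpha_j^ty'$ in the sum in (3.2), and call the result $f_{y'}(x)$. Its mean is at least $\tau J/2$. For fixed $y'$, the function $f=f_{y'}$ has mean zero on $F$, and Taylor's formula gives
$$|f-f^i|\le2|\partial_if|+2\sum_jb_{j,i}^2 .$$
Orthogonality gives $|\nabla f|^2\le J/\tau^2$ and $\sum_jb_{j,i}^2\le1/\tau^2$. Hence $\sum_i(f-f^i)^2\le16J/\tau^4$.

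The conditional law of $x$ given $y'$ has mean relative entropy at most $d+C_\tau\dim\mathcal W_l$. So (F3) and (F4) give, for all $\lambda>0$,
$$\lambda\tau J/2\le d+C_\tau\dim\mathcal W_l+16\lambda^2J/\tau^4 .$$
Take $\lambda=\tau^5/64$. □

### 3.2. A Criterion for All Cuts of Bounded Rank

Put $\mathcal W=\mathcal W_L$ and $\Pi=I-\Pi_{\mathcal W}$. For $Y\succeq0$ with range contained in that of $\Sigma$, put $\Delta=Y-\Sigma$ and

$$N_1=\max\{|a^t\Delta b|:\ a\in\mathcal W,\ |a|_\Sigma,|b|_\Sigma\le1\},\qquad N_2=\max_{i,j}|(\Pi\Delta\Pi)_{ij}|,\qquad N_3=\|\Pi\Delta\Pi\| .$$

**LEMMA 8.** *For all $k,\eta,M$ there is $\tau>0$, independent of $n$ and $A$, such that for the subspaces of Lemma 7, the conditions $N_1\le\tau$, $N_2\le\tau$, $N_3\le M$ imply (1.1).*

*Proof.* Suppose there are counterexamples with $\tau\to0$. We pass to subsequences freely. The range condition gives $\langle U,Y\rangle=0$ when $\|U\|_A=0$, so we may assume $\|U\|_A=1$ and $\langle U,Y\rangle<-\eta$. On the range of $\Sigma$ write
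$$x^tUx=u(Bx),\qquad u(y)=y^t\Lambda y,$$
where $\|\Lambda\|\le1$ and $B$ has $k$ rows of $\Sigma$-norm at most 1. We may assume that $\Lambda$ converges, and we keep the names $\Lambda,u$ for the limits.

By Lemma 7(a), $|B(I-\Pi_{\mathcal W_0})|^2\le2k$. So for some $l$,
$$|B(\Pi_{\mathcal W_{l+1}}-\Pi_{\mathcal W_l})|^2\le2k/L\to0 .$$
Put $B'=B(I-\Pi_{\mathcal W_{l+1}})$. For uniform $x\in A$, the vector $Bx$ differs from $B\Pi_{\mathcal W_l}x+B'x$ by $o(1)$ in mean square. The two summands have bounded second moments, so we may assume that they converge jointly in law to a pair $(w,z)$. By (3.1), $w$ and $z$ are independent, and $z$ is also the limit of $B'x$ for uniform $x\in F$.

Since $u(Bx)\ge0$ on $A$, we have $u(w+z)\ge0$ almost surely. Fatou's lemma gives

$$\liminf\,\langle\Lambda,B\Sigma B^t\rangle\ge\mathbb Eu(w)+\mathbb Eu(z).\tag{3.3}$$

We next describe $z$. Order the columns of $B'$ by decreasing length, and assume they converge to $v_1,v_2,\dots$. Split $B'=B_1+B_2$, where $B_1$ keeps the first $J$ columns. Let $J\to\infty$ so slowly that $J\tau\to0$ and $B_1\to(v_1,v_2,\dots)$ in Frobenius norm. The columns of $B_2$ tend uniformly to zero, and we may assume $B_2B_2^t\to S$. By the central limit theorem,
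$$z=z_1+z_2,\qquad z_1=\sum_i\pm v_i,\qquad z_2\sim N(0,S),$$
with independent summands. In particular $\mathbb Ezz^t=\lim B'B'^t$. The support of $z_2$ is the range of $S$. So, by continuity, almost surely

$$u(w+z_1+y)\ge0\quad\text{for every }y\text{ in the range of }S .\tag{3.4}$$

Put $\Delta'=\Pi\Delta\Pi$. Since $Y\succeq0$, we have $-\tau I\preceq I+\Delta'\preceq(1+M)I$. We may therefore assume that the matrices $B_i(I+\Delta')B_j^t$ converge to the blocks $S_{ij}$ of a positive semidefinite matrix. From $JN_2\to0$ we get $S_{11}=\mathbb Ez_1z_1^t$. Also $S_{22}\preceq(1+M)S$.

Let $y$ be $S_{21}S_{11}^+z_1$ plus an independent centered Gaussian vector with covariance $S_{22}-S_{21}S_{11}^+S_{12}$, where $+$ denotes the pseudoinverse. Then $y$ lies in the range of $S$. The vector $z_1+y$ is centered, independent of $w$, and has second moment $\lim B'(I+\Delta')B'^t$. Taking means in (3.4),

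$$\mathbb Eu(w)+\mathbb Eu(z)+\lim\,\langle\Lambda,B'\Delta'B'^t\rangle\ge0 .\tag{3.5}$$

Finally, the rows of $B\Pi_{\mathcal W}$ and $B\Pi$ have bounded $\Sigma$-norm, and $B\Pi=B'\Pi$. So $N_1\to0$ gives $B\Delta B^t=B'\Delta'B'^t+o(1)$. With (3.3) and (3.5), this yields $\liminf\langle U,Y\rangle\ge0$, a contradiction. □

### 3.3. Short Descriptions of Multipliers

**LEMMA 9.** *Consider the symmetric matrices of order $N$ with nuclear norm at most $an$ and at most $\rho n$ eigenvalues of modulus above $\xi$. They have a $2\xi$-net in operator norm of size at most*
$$\exp\big(C\rho nN\log(2+a/(\rho\xi))\big).$$

*Proof.* Order the eigenvalues by decreasing modulus. Those with index above $\rho n$ can be dropped at cost $\xi$. For $j\ge0$, those with index in $(2^{-j-1}\rho n,2^{-j}\rho n]$ form a matrix of rank at most $2^{-j}\rho n$ and norm at most $2^{j+1}a/\rho$. Write it as a product of two thin matrices, and apply the volume bound to each factor. This gives a $2^{-j-1}\xi$-net whose size has logarithm at most $C2^{-j}\rho nN\log(2+4^ja/(\rho\xi))$. Sum over $j$ and symmetrize. □

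The next lemma handles directions in which a node is arbitrarily thin.

**LEMMA 10.** *Let $0<\xi<1$, $N=\lceil8n/\xi\rceil$ and $d\ge0$. There is a list of at most $\lceil5^ne^{dN}\rceil$ matrices of size $n\times N$ with the following property. For every node $A$ of density at least $e^{-d}$ and every $\psi\ge0$ with $\mathbb E_A\psi\le1$, some $X$ in the list satisfies:*

*(a) its columns lie in $A$, and the sum of $\psi$ over them is at most $8N$;*

*(b) all but a fraction $\xi$ of $A$ lies in the ellipsoid $\mathcal E_X=\{Xy:|y|\le1\}$.*

*Proof.* Round $\psi$ up to integers, so its mean is at most 2. There are now at most $(2^n+2)^{2^n}$ pairs $(A,\psi)$.

Draw the columns of $X$ and one more point $x$ independently from $A$. The leverage scores of these $N+1$ vectors sum to at most $n$. By symmetry, $x^t(XX^t+xx^t)^+x$ has mean at most $n/N$. If it is at most $1/2$, then $x\in\mathcal E_X$. So $\Pr[x\notin\mathcal E_X]\le\xi/4$.

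By Markov's inequality, at least half of the matrices in $A^N$ satisfy both (a) and (b). These make up a fraction at least $e^{-dN}/2$ of $F^N$. A random list of the stated length misses them with probability at most $\exp(-5^n/2)$. Take a union bound over $(A,\psi)$. □

### 3.4. Proof of Theorem 2

Assume $\varepsilon<1$. The constants are chosen in the following order. First, $\xi$ is a small absolute multiple of $\varepsilon$, and $c_1$ is the constant of Theorem 1 for error $\xi$. Next $M$ is large, and $\tau$ comes from Lemma 8. Then $\beta$ is small, and finally $c\le\beta/C_\tau$ is small. Lemma 7 then gives $\dim\mathcal W\le\beta n$.

Assume $\|Q\|\le3$. Given $A$ and $K$, let $\mathcal Y$ be the convex set of those $Y\in K$ with $Y\succeq0$, $\operatorname{trace}Y=n$, and range contained in that of $\Sigma$. It suffices to prove

$$\sup_{Y\in\mathcal Y}\Big[\langle Q,Y\rangle-2n\Big(\frac{N_1}\tau+\frac{N_2}\tau+\frac{N_3}M\Big)\Big]>(2-\varepsilon)n .\tag{3.6}$$

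Indeed $\langle Q,Y\rangle\le3n$, so a matrix that exceeds the right side satisfies the hypotheses of Lemma 8.

*Step 1: Lagrange multipliers.* The bracket in (3.6) is the minimum of $\langle Q,Y\rangle+\langle\Theta,Y-\Sigma\rangle$ over a compact convex set of symmetric matrices $\Theta=\Theta_1+\Theta_2+\Theta_3$, where:

- $\Theta_1=(n/\tau)\sum_i\lambda_i(a_ib_i^t+b_ia_i^t)$, with convex weights $\lambda_i$, with $a_i\in\mathcal W$, and with $a_i,b_i$ in the range of $\Sigma$ and of $\Sigma$-norm at most 1;
- $\Theta_2=\Pi E\Pi$, with $\sum_{i,j}|E_{ij}|\le2n/\tau$;
- $\Theta_3=\Pi E'\Pi$, with $\|E'\|_*\le2n/M$.

By the minimax theorem, it is enough to find for each $\Theta$ a matrix $Y\in\mathcal Y$ with

$$\langle Q,Y\rangle\ge(2-C\xi)n,\qquad\langle\Theta,Y-\Sigma\rangle\ge-C\xi n .\tag{3.7}$$

*Step 2: Encoding the multipliers.* The matrix $\Theta_3$ has at most $2n/(M\xi)$ eigenvalues of modulus above $\xi$. By Lemma 9, such matrices have a $2\xi$-net of size $\exp(Cn^2/(M\xi))$. We choose $M$ to make this at most $e^{c_1n^2/2}$. This choice does not involve $\tau$.

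For $\Theta_2$, let $E_0$ keep the entries of $E$ of modulus at least $n^{-1/2}$. There are at most $2n^{3/2}/\tau$ of them, so the matrices $E_0$ have a $\xi$-net of size $e^{o(n^2)}$. We have $|E-E_0|^2\le2\sqrt n/\tau$, and $\Theta_2-E$ has rank at most $2\beta n$. Thus $\Theta_2-E_0$ has at most $3\beta n$ eigenvalues of modulus above $\xi$. Its nuclear norm is at most $4n/\tau$, so Lemma 9 applies.

For $\Theta_1$, take $X$ from Lemma 10 with $d=cn$ and
$$\psi(x)=\tfrac12\sum_i\lambda_i\big((a_i^tx)^2+(b_i^tx)^2\big).$$
Then $X^t\Theta_1X/n$ has rank at most $2\beta n$ and nuclear norm at most $16N/\tau$. Lemma 9 applies again.

These approximations determine a linear function $\phi$ with

$$|\phi(Z)-\langle\Theta,XZX^t\rangle|\le7\xi n\tag{3.8}$$

on the set $\mathcal Z_X=\{Z\succeq0:\operatorname{trace}Z\le1,\ \operatorname{trace}XZX^t=n\}$. For integers $|j|\le n^3$ define

$$K_j=K\cap\{XZX^t:\ Z\in\mathcal Z_X,\ \phi(Z)\ge j-7\xi n\}\subset\mathcal Y .$$

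Each $K_j$ is determined by $K$, $X$, $j$ and the net points. So, as $A$, $K$ and $\Theta$ vary, all these sets belong to one nonrandom list. Its size has logarithm at most
$$\tfrac12c_1n^2+c(n^2+nN)+C\beta nN\log\Big(2+\frac1{\beta\tau\xi^2}\Big)+o(n^2).$$
For small $\beta$ and $c$ this is at most $c_1n^2$, and the orders are at most $e^{c_1n}$. We work on the event of Theorem 1 for this list.

*Step 3: Constructing $Y$.* For $x\in A\cap\mathcal E_X$ we have $|x^t\Theta x|=O(n^2)$. Divide these points into classes $A_j$ according to $j=\lfloor x^t\Theta x\rfloor$. By (3.8), $K_j$ is valid for $A_j$.

If $|A_j|\ge|A|/n^4$, then $A_j$ has density at least $e^{-c_1n}$. Theorem 1 then gives $Y_j\in K_j$ with $\langle Q,Y_j\rangle\ge(2-\xi)n$. By (3.8), $\langle\Theta,Y_j\rangle\ge j-14\xi n$.

In the average $\Sigma=\mathbb E_Axx^t$, replace $xx^t$ by $Y_j$ for every $x$ in such a class, and call the result $Y$. Then $Y\in\mathcal Y$ and $\langle\Theta,Y-\Sigma\rangle\ge-14\xi n-1$. The terms not replaced have total weight at most $\xi+3/n$, and each has objective value at least $-3n$. This proves (3.7) and the theorem. □

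## 4. Applications

### 4.1. Branch and Cut

**COROLLARY 11.** *Let $c$ and $\mathcal K$ be as in Theorem 2. With high probability the following holds. Let a feasible set $S\subset F$ of density at least $e^{-cn/2}$ be covered by at most $e^{cn/2}$ nodes. Bound each node by maximizing $\langle Q,Y\rangle$ over a valid member of $\mathcal K$, subject to (1.1). Then some node has bound at least $(2-\varepsilon)n$.*

*Proof.* Some node has density at least $e^{-cn}$. □

The cases $S=F$ and $S=\{x:e^tx=0\}$, with $n$ even, are max-cut and graph bisection with Gaussian weights. Branching may use variables, general disjunctions, eigenvectors of $Q$, or any other rule.

Constraints with linear or constant terms are included. Split each node by the sign of $x_1$. On each half, $x_1$ is constant and serves as the homogenizing variable. Rank two then covers:

- the product of any two linear inequalities valid at the node, however they were found;
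- all triangle, hypermetric, gap and split inequalities;
- the squared linear equations used in [20]. These have $\|U\|_A=0$, so they are imposed exactly.

The members of $\mathcal K$ are also imposed exactly. For small $c'>0$, they can include all valid inequalities on at most $c'n$ variables, and level $c'n$ of the Lasserre hierarchy for any system of node constraints written in $c'n^2$ bits.

### 4.2. Majorants with Nonzero Trace

The function $x^t(Q+U)x$ majorizes the objective on $F$ exactly when $U$ is a cut for $F$.

**COROLLARY 12.** *For all $\varepsilon,\eta>0$ and $k\ge1$ there is $c>0$ with the following property. Let $\mathcal U$ be a nonrandom list of at most $e^{cn^2}$ cuts for $F$. With high probability, the elliptope bound for $Q+U_0+U_1+\dots+U_J$ is at least $(2-\varepsilon)n$ whenever $U_0\in\mathcal U$ and $U_1,\dots,U_J$ are cuts for $F$ of rank at most $k$ with $\operatorname{trace}U_i\ge\eta\|U_i\|$. The number $J$ is arbitrary, and all choices may depend on $Q$.*

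*Proof.* Assume $\varepsilon<1$. Intersect the elliptope with each halfspace $\langle U_0,Y\rangle\ge0$. Apply Theorem 2 to this list, with $A=F$, error $\varepsilon/2$ and tolerance $\varepsilon\eta/10$. The matrix $(1-\varepsilon/10)Y+(\varepsilon/10)I$ satisfies all the cuts exactly. When $\|Q\|\le3$, its objective value is at least $(2-\varepsilon)n$. □

### 4.3. Sharpness

With $2^n$ nodes, or one linear program of size $2^n$, we obtain $\mu^*$ exactly. The other two limits are also needed.

**PROPOSITION 13.** *Let $0<\varepsilon<1$.*

*(a) There is a list of $(9/\varepsilon)^{n^2}$ semidefinite sets of order $n+1$, valid for $F$, such that for each $Q$ with $\|Q\|\le3$ one of them gives a bound at most $\mu^*+2\varepsilon n$.*

*(b) If $\|Q\|\le3$ and $k\le n$, then $F$ can be divided into $(C/\varepsilon)^{Cn/k}$ nodes such that, at each node, the elliptope and the cuts of rank at most $k+1$, with tolerance $\eta$, give a bound at most $\mu^*+C(\varepsilon+\eta)n$.*

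*Proof.* (a) Let $Q'$ run through an $\varepsilon$-net of the operator norm ball of radius 3. Add the single constraint $\langle Q',Y\rangle\le\mu^*(Q')$ to the elliptope.

(b) Group the eigenvectors to write $Q=\sum_jQ_j$, with $\lceil n/k\rceil$ terms of rank at most $k$. Classify $x$ by the integers $m_j=\lceil x^tQ_jx/(\varepsilon k)\rceil$. Since $\sum_j|x^tQ_jx|\le3n$, we have $\sum_j|m_j|\le Cn/(\varepsilon k)$, which bounds the number of classes.

On a class $A$, the matrices $U_j=\varepsilon km_je_1e_1^t-Q_j$ are cuts, and $\sum_j\|U_j\|_A\le Cn$. Adding them gives $\langle Q,Y\rangle\le\varepsilon k\sum_jm_j+C\eta n$. Finally $\varepsilon k\sum_jm_j\le\mu^*+2\varepsilon n$. □

## 5. Concluding Remarks

The bounds of [20] are equal because their extra constraints are absorbed by the Lagrange multipliers. For Gaussian data an asymptotic version of this equality holds much more widely. Within the model of Theorem 2, a constant-factor improvement of the eigenvalue bound needs exponentially many nodes, a relaxation of exponential order, or $\Omega(n^2)$ bits of information about the instance.

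Three restrictions remain. Cuts that are not part of a listed relaxation carry the tolerance $\eta$, and we do not know whether $\eta=0$ is possible. Such cuts act on $Y$ only, and are not multiplied by polynomials of higher degree. Finally, the proof uses orthogonal invariance, so it does not cover matrices with independent $\pm1$ entries.
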